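# Speed Limits for Continual Learning without Overshoot in Teacher and Student Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** While a student network learns a second task, its error on the first task can rise above the value at which it finally settles. This is called *overshoot*. We ask how many examples are needed to avoid it, in the linear teacher-student model with overlapping input spaces. Without replay, we determine the minimum over all linear gradient rules, including every momentum and batch-size schedule. The delay caused by forbidding overshoot has a closed form. It appears through a third-order transition and diverges as the teachers become identical. For compatible teachers, we also find the smallest overshoot attainable with $T$ examples per input dimension. Its height is asymptotically $\rho/(2eT)$ for stochastic gradient descent, where $\rho$ is the fraction of shared inputs. It is $\rho/(6T)$ with memory of past gradients, $4\rho/T^2$ with replay, and $e^{-(1+o(1))T}$ with both. For stochastic gradient descent without replay, even the best learning-rate schedule leaves a time-integrated overshoot of $\rho/\ln T$.

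## 1. Introduction

A system that keeps learning is usually also in use while it learns. Catastrophic forgetting [1] therefore matters throughout training, and not only at its end. Deep networks often lose accuracy on an old task and later regain it, which is known as the stability gap [2]. The gap persists even when all old data are replayed, and better optimization rules have been proposed as the remedy [3].

Asanuma et al. [4] found a solvable instance of temporary forgetting. They trained a linear student by stochastic gradient descent (SGD) on two tasks whose input spaces partly overlap. They gave conditions under which the first task's error overshoots its final value, and they noted that a smaller learning rate slows forgetting. A smaller rate also slows learning, so it is natural to ask how much slowing is unavoidable.

In this study, we ask how fast the second task can be learned when the first task's error is limited at every step. We optimize over whole classes of learning rules and prove matching upper and lower bounds.

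Several studies are related. Transient forgetting has been observed in two-layer students [5] and explained by a normalization mechanism in associative memories [6]. Bounds on forgetting [7] and optimal regularization strengths [8] are known for linear regression, with errors measured after each task. The closest work is that of Mori et al. [9], who optimized replay and learning rates in a teacher-student model by solving control equations numerically. Like optimal-control studies of a single task [10, 11], they minimize the error at the final time. Our constraint is on the whole learning curve, and our bounds also cover rules with unlimited memory of past gradients. To our knowledge, such limits have not been obtained before.

We borrow three standard ideas. The first is to describe an algorithm by the span of its gradients, as in lower bounds for optimization [12]. The second is inverse-variance weighting. The third is the use of the Cauchy–Schwarz inequality to turn a distance into a minimum time, as in finite-time thermodynamics [13].

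We find that overshoot can be avoided without delay exactly when the fastest SGD already avoids it. Otherwise every linear rule without replay is delayed, and the delay grows as the teachers become more alike. For compatible teachers, memory alone lowers the best attainable height by less than 10%. Replay alone improves the power law, and the two together give exponential decay.

## 2. Model

### 2.1 Teacher-student framework

We use the model of Ref. [4]. Task $v\in\{1,2\}$ has inputs $x\sim\mathcal N(0,I_v)$ in $\mathbb R^N$ and labels $B_v^{\mathsf T}x$. The matrices $I_1$ and $I_2$ project onto the first and the last $n=rN$ coordinates, where $1/2<r<1$. The input variances of Ref. [4] can be absorbed into the step sizes and the units of error. The tasks share $s=(2r-1)N$ coordinates, and we put $\rho=s/n$.

The student weight $J_0$ at the task switch solves task 1, so $I_1J_0=I_1B_1$. Let $B$ equal $B_2$ on the coordinates of task 2 and $B_1$ elsewhere, and put $w_m=J_m-B$. We choose units in which $|w_0|=1$. For a random vector, write $\|u\|^2=\mathbb E|u|^2$, the average being over training examples. The normalized generalization errors of tasks 1 and 2 after $m$ examples are

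$$F_m=\|I_1(w_m-w_0)\|^2,\qquad L_m=\|I_2w_m\|^2 .$$

If task 2 is learned completely without replay, $F_m$ tends to the *forgetting value* $\kappa=|I_1w_0|^2$. *Overshoot* means that $F_m>\kappa$ for some $m$.

The ratio $k=\kappa/\rho$ equals $C_1/C_2$ in the notation of Ref. [4]. We call the teachers *compatible* if $\kappa=0$. Then $B$ solves both tasks, and all forgetting is overshoot. Replay is considered only in this case.

### 2.2 Learning rules

At step $m$, the student receives a fresh input $x_m$ from task $v_m$ and computes the gradient $g_m=x_mx_m^{\mathsf T}w_m$ at its current weight. A step with $v_m=1$ is a *replay* step. A *linear rule* is

$$w_{m+1}=w_m-\sum_{j\le m}h_{mj}\,g_j , \tag{1}$$

where the real coefficients $h_{mj}$ and the tasks $v_m$ are arbitrary but fixed in advance. This includes momentum, mini-batches, and an $L^2$ penalty toward $J_0$, all with arbitrary schedules. *SGD* is the case without memory, $w_{m+1}=w_m-h_mg_m$.

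### 2.3 Measures of overshoot

A rule *learns task 2 in time* $T=M/n$ if $L_m\le\varepsilon$ for all $m\ge M$, where $0<\varepsilon<1$. Replayed examples count toward $M$. We measure the height and the area of the forgetting curve:

$$\Phi=\sup_{m\ge0}F_m,\qquad A=\frac1n\sum_{m\ge0}F_m .$$

Unless stated otherwise, asymptotic notation refers to the following limit. The overlap $r$ is fixed, $N$ and $T$ tend to infinity in any manner, and $\varepsilon\to0$ with $\varepsilon\ge T^{-1/2}$.

## 3. Theory

We first derive the one-step equations and then treat each class of rules. The conclusions are collected in Section 4.

### 3.1 Order parameters

Write $g_m=I_vw_m+\xi_m$ with $v=v_m$. The noise $\xi_m$ has mean zero given the past. The Gaussian fourth-moment formula gives, for any coordinate projection $\Pi\le I_v$ of rank $d$,

$$\|\Pi\xi_m\|^2=d\,\|I_vw_m\|^2+\|\Pi w_m\|^2 . \tag{2}$$

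For a linear rule, induction gives $\mathbb Ew_m=c_mw_0$ with a scalar $c_m$. Hence $L_m\ge c_m^2$. We also use $G_m=\|I_1I_2w_m\|^2\le L_m$. When $\kappa=0$, we have $G_m\le F_m$, with equality if there is no replay.

Consider SGD with $\kappa=0$, and let a prime denote the next step. By (2), a task-2 step of size $h$ gives

$$c'=(1-h)c,\quad L'=[1-2h+(n+2)h^2]L,\quad F'=F-2hG+h^2(sL+2G). \tag{3}$$

A replay step gives

$$c'=c,\qquad F'=[1-2h+(n+2)h^2]F . \tag{4}$$

The best contraction factor in these equations is $1-1/(n+2)$, attained at $h=1/(n+2)$. We call this the *fastest step*.

Both kinds of step satisfy $F'\ge[1-1/(s+2)]F$ and $F'\ge s(c'-c)^2$. Therefore every SGD rule obeys

$$\Phi\le A/\rho,\qquad |c'-c|\le\sqrt{\Phi/s}. \tag{5}$$

In proving lower bounds for SGD we may thus assume $\Phi=o(1)$, since otherwise there is nothing to prove.

### 3.2 Linear rules without replay

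**Reduction to one variable.** Here $\kappa$ is arbitrary. We have $g_j-(w_j-w_0)=w_0+\xi_j$. By induction, the vectors $w_0+\xi_j$ with $j<m$ have the same span as the gradients $g_j$ with $j<m$. Linear rules are therefore exactly the rules

$$w_m=w_0-\sum_{j<m}b_{mj}(w_0+\xi_j)$$

with arbitrary deterministic coefficients $b_{mj}$. Put $y_m=\sum_jb_{mj}$. The noises are orthogonal, so (2) gives

$$L_m=(1-y_m)^2+(n+1)\sum_{j<m}b_{mj}^2L_j,\qquad F_m=\kappa y_m^2+\sum_{j<m}b_{mj}^2(sL_j+G_j). \tag{6}$$

In particular, $L_m>0$ for all $m$. Define

$$p_m=\frac1{n+1}\sum_{j<m}\frac1{L_j},\qquad \rho_-=\frac s{n+1},\qquad \rho_+=\frac{s+1}{n+1}.$$

For $m\ge1$, the Cauchy–Schwarz inequality yields

$$L_m\ge(1-y_m)^2+\frac{y_m^2}{p_m},\qquad F_m\ge y_m^2\Big(\kappa+\frac{\rho_-}{p_m}\Big). \tag{7}$$

For any prescribed $y_m$, the choice $b_{mj}\propto1/L_j$ makes the first bound an equality. It also gives $F_m\le y_m^2(\kappa+\rho_+/p_m)$.

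**Minimum number of examples.** Impose $\Phi\le\delta$, where $\delta\ge\kappa$ and $\delta>0$. Define

$$\ell_\varrho(p)=\min\Big\{(1-y)^2+\frac{y^2}p\ :\ y^2\Big(\kappa+\frac\varrho p\Big)\le\delta\Big\},\qquad \mathcal T_\varrho=\int_{\{\ell_\varrho>\varepsilon\}}\ell_\varrho(p)\,dp , \tag{8}$$

with $\ell_\varrho(0)=1$. The minimizer is $y=\min\{p/(1+p),\sqrt{\delta p/(\kappa p+\varrho)}\}$. The function $\ell_\varrho$ is continuous and decreases strictly from 1 to 0.

By (7), any rule with $\Phi\le\delta$ has $L_m\ge\ell_{\rho_-}(p_m)$. Hence

$$1=(n+1)L_m(p_{m+1}-p_m)\ge(n+1)\int_{p_m}^{p_{m+1}}\ell_{\rho_-}(p)\,dp .$$

If $L_M\le\varepsilon$, then $\ell_{\rho_-}(p_M)\le\varepsilon$. Summing over $m<M$ gives $M\ge(n+1)\mathcal T_{\rho_-}$.

Conversely, take $b_{mj}\propto1/L_j$, and let $y_m$ be the minimizer for $\ell_{\rho_+}(p_m)$. Then $F_m\le\delta$ and $L_m=\ell_{\rho_+}(p_m)$, so

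$$(n+1)\int_{p_m}^{p_{m+1}}\ell_{\rho_+}(p)\,dp\ge\frac{L_{m+1}}{L_m}\ge1-\ln\frac{L_m}{L_{m+1}} .$$

Freeze the weight at the first $M$ with $L_M\le\varepsilon$, and sum over $m\le M-2$. We conclude that the minimum number of examples $M^*$ satisfies

$$(n+1)\mathcal T_{\rho_-}\le M^*\le(n+1)\mathcal T_{\rho_+}+1+\ln(1/\varepsilon). \tag{9}$$

In particular, $M^*/n\to\mathcal T_\rho$ as $N\to\infty$ with $\kappa,\delta,\varepsilon$ fixed.

**No overshoot.** Let $\delta=\kappa>0$. With no constraint, we would have $\ell(p)=1/(1+p)$ and $\mathcal T=\ln(1/\varepsilon)$. The constraint in (8) is active exactly when $(1-2k)p>k$. It therefore costs nothing if $k\ge1/2$.

If $k<1/2$, it becomes active at $p_0=k/(1-2k)$, where $y$ equals $y_0=k/(1-k)$. Beyond that point,

$$p=\frac{y^2}{k(1-y^2)},\qquad \ell=(1-y)^2+k(1-y^2),\qquad \ell\,dp=\Big[\frac{2y}{k(1+y)^2}+\frac{2y}{1-y^2}\Big]dy .$$

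For small $\varepsilon$, let $y_\varepsilon$ be the point at which $\ell=\varepsilon$. Integration gives

$$\mathcal T_\rho=\ln(1+p_0)+\frac2k\Big[\ln(1+y)+\frac1{1+y}\Big]_{y_0}^{y_\varepsilon}+\ln\frac{1-y_0^2}{1-y_\varepsilon^2}.$$

As $\varepsilon\to0$, we have $y_\varepsilon\to1$ and $k(1-y_\varepsilon^2)/\varepsilon\to1$. Thus

$$\mathcal T_\rho-\ln\frac1\varepsilon\ \longrightarrow\ \frac{2\ln(2-2k)-1+2k}{k}+\ln\frac k{1-k}. \tag{10}$$

**From here to the end of Section 3, the teachers are compatible.**

**Height.** With $\kappa=0$, definition (8) gives

$$\big(1-\sqrt{\delta p/\varrho}\big)_+^2\le\ell_\varrho(p)\le\big(1-\sqrt{\delta p/\varrho}\big)_+^2+\delta/\varrho .$$

The left inequality implies $\mathcal T_\varrho\ge(\varrho/\delta)\int_0^{1-\sqrt\varepsilon}2y(1-y)^2dy$, and this integral tends to $1/6$. The right inequality implies $\mathcal T_\varrho\le\varrho/(6\delta)+1$ whenever $\delta\le\varrho\varepsilon$. By (9), the smallest height is $(1+o(1))\rho/(6T)$.

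**Area.** Fix a small $\theta>0$ and put $f(p)=\max(p,T)^{-2}$. Let

$$\Delta_m=\int_{p_m}^{p_{m+1}}f(p)\,dp\le\frac{f(p_m)}{(n+1)L_m}.$$

Since $p_m\to\infty$, we have $\sum_m\Delta_m=2/T$. Steps with $|y_m|<\theta$ have $L_m\ge(1-\theta)^2$, so they occur before $M$. Together they contribute at most $1/[(1-\theta)^2T]$ to this sum.

For every other step, (7) gives

$$F_mL_m\ge\rho_-\Big[\frac{y_m^2(1-y_m)^2}{p_m}+\frac{y_m^4}{p_m^2}\Big]\ge\rho_-(1-\theta)^4f(p_m).$$

For the last inequality, use the second term if $|y_m|\ge1-\theta$. Otherwise use the first term, with $1/p\ge Tf(p)$ and $\theta^4T\ge1$. These steps therefore satisfy $F_m\ge s(1-\theta)^4\Delta_m$, and

$$A\ge\frac\rho T(1-\theta)^4\big[2-(1-\theta)^{-2}\big].$$

Letting $\theta\to0$ gives $A\ge(1-o(1))\rho/T$.

To attain this value, stay at $w_0$ for $M$ steps and then subtract the mean gradient. This gives $L_M=(n+1)/M\le\varepsilon$. Continue with fastest steps. Equation (6) implies $F_m\le\rho_+L_m$, so $A\le(1+o(1))\rho/T$.

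### 3.3 SGD without replay

While $c_m>0$, put $W_m=F_m/c_m^2$ and $\tau_m=-\ln c_m$. Equation (3) gives

$$W_{m+1}-W_m\ge s\Big(\frac{c_m}{c_{m+1}}-1\Big)^2\ge s(\tau_{m+1}-\tau_m)_+^2 . \tag{11}$$

For the constructions we use a converse. Equation (3) also gives

$$\frac{L_m}{c_m^2}=\prod_{j<m}\Big[1+\frac{(n+1)h_j^2}{(1-h_j)^2}\Big],\qquad W_{j+1}-W_j=\frac{h_j^2(sL_j+F_j)}{(1-h_j)^2c_j^2}.$$

Since $F_j\le L_j$, the condition $n\sum_{j<m}h_j^2=o(1)$ implies

$$L_m=(1+o(1))c_m^2,\qquad F_m\le(1+o(1))\,c_m^2\,s\sum_{j<m}h_j^2 . \tag{12}$$

**Height, lower bound.** Fix $b>1/2$. By (5), until $\tau$ first exceeds $b$, the parameter $c$ stays positive and the increments of $\tau$ are $o(1)$. This happens by step $M$, because $c_M^2\le\varepsilon$.

For $0\le a\le b$, let $\sigma(a)$ be the increment of $\tau$ in the step at which $\tau$ first exceeds $a$. Each step accounts for an interval of levels no longer than its increment. Together with (11), this gives

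$$\int_0^b\frac{da}{\sigma(a)}\le M,\qquad s\int_0^t\sigma(a)\,da\le(1+o(1))\Phi e^{2t}\quad(0\le t\le b).$$

Put $\phi(a)=e^{-2\max(a,1/2)}$ and $Z=2/e-e^{-2b}$. Then

$$\int_0^b\phi\,da=\frac Z2,\qquad \phi(a)^2=e^{-4b}+\int_{\max(a,1/2)}^b4e^{-4t}dt .$$

Exchanging the order of integration gives $s\int_0^b\phi^2\sigma\,da\le(1+o(1))\Phi Z$. By the Cauchy–Schwarz inequality,

$$Z^2/4\le(1+o(1))M\Phi Z/s .$$

Letting $b\to\infty$, we obtain $\Phi\ge(1-o(1))\rho/(2eT)$.

**Height, construction.** Let $\delta$ be of order $1/T$. First take $\lceil1/(2h)\rceil$ steps of size $h=2e\delta/s$. By (12),

$$F_m\le(1+o(1))\,sh^2m\,e^{-2hm}\le(1+o(1))\delta ,$$

and this stage ends with $L=(1+o(1))/e$.

Let $\delta'=(1+o(1))\delta$ bound $F$ so far. Continue with $h_m=2\delta'/(sL_m+2\delta')$, which preserves $F\le\delta'$ by (3). While $L_m>\varepsilon$, we have $nh_m=o(1)$, so each step lowers $L$ by $(4+o(1))\delta/s$. Freeze the weight once $L\le\varepsilon$.

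Each stage takes $(1+o(1))s/(4e\delta)$ steps. Hence $\delta=(1+o(1))\rho/(2eT)$ suffices.

**Area, lower bound.** Fix $\theta\in(0,1/2)$. Let $m_1$ and $m_2$ be the first times at which $c\le1-\theta$ and $c\le\theta$, respectively. From (11) and the Cauchy–Schwarz inequality, $W_{m_1}\ge s\theta^2/M$. From (5), $W_{m_2}\le\Phi/(\theta-o(1))^2\le1$. The first inequality in (11) also gives

$$\frac{s(c_m-c_{m+1})^2}{F_{m+1}}\le1-\frac{W_m}{W_{m+1}}\le\ln\frac{W_{m+1}}{W_m}.$$

Apply the Cauchy–Schwarz inequality to the sum of $|c_m-c_{m+1}|$ over $m_1\le m<m_2$. We obtain

$$s(1-2\theta-o(1))^2\le nA\,\ln\frac T{\rho\theta^2}.$$

Thus $A\ge(1-o(1))\rho/\ln T$.

**Area, construction.** Put

$$\Lambda=\ln T,\qquad K=\Lambda-2\ln\Lambda,\qquad U(c)=\Lambda^{-2}e^{-Kc}.$$

Use $h_m=Kc_mU(c_m)/s$ until $c_m\le1/\Lambda$. Then $c_m-c_{m+1}=Kc_m^2U(c_m)/s$. The function $c^2U(c)$ is log-concave, and for large $T$ it is at least $1/T$ at both ends of $[1/\Lambda,1]$. This stage therefore takes at most $sT/K+1=o(M)$ steps.

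Convexity of $U$ gives

$$sh_m^2=KU(c_m)(c_m-c_{m+1})\le U(c_{m+1})-U(c_m).$$

Hence $s\sum_{j<m}h_j^2\le U(c_m)\le\Lambda^{-2}$, and (12) yields

$$F_m\le(1+o(1))c_m^2U(c_m)=(1+o(1))\frac sK(c_m-c_{m+1}).$$

The area of this stage is at most $(1+o(1))\rho/K$, and the stage ends with $L=O(\Lambda^{-2})$. Fastest steps then reach $\varepsilon$ within $O(n\ln T)$ examples. They add area $O(\Lambda^{-2})$, because $F\le L$. Thus $A\le(1+o(1))\rho/\ln T$.

### 3.4 SGD with replay

**Lower bounds.** Fix a small $\theta>0$, and consider the steps before $c$ first falls to $\theta$ or below. On a task-2 step, (3) gives $F'\ge F-2|h|F+sh^2c^2$. We also have

$$2|h|F\le\theta sh^2c^2+\frac{F\Phi}{\theta^3s}.$$

Since $\Phi=o(1)$, it follows that $F'\ge(1-o(1/n))F+(1-\theta)s(c'-c)^2$. Now use $\sqrt{X^2+Y^2}\ge\sqrt{1-1/n}\,X+Y/\sqrt n$ to get

$$\sqrt{F'}\ge\Big(1-\frac{1+o(1)}{2n}\Big)\sqrt F+\sqrt{(1-\theta)\rho}\;|c'-c| . \tag{13}$$

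By (4), replay steps satisfy (13) as well. The parameter $c$ falls by at least $1-\theta$ within $M$ steps, so summing (13) gives

$$\frac1n\sum_{m<M}\sqrt{F_m}\ge2(1-\theta)^{3/2}\sqrt\rho-o(1).$$

The left side is at most $T\sqrt\Phi$ and at most $\sqrt{TA}$. Letting $\theta\to0$ gives $\Phi\ge(4-o(1))\rho/T^2$ and $A\ge(4-o(1))\rho/T$.

**Construction.** Let $K=\lfloor M/2\rfloor$. Alternate a task-2 step of size $h=1/(Kc)$ with a fastest replay step. Each pair lowers $c$ by $1/K$. Once $c^2\le\varepsilon/2$, take only fastest replay steps.

Put $R=\|w\|^2-c^2$, so that $L\le c^2+R$. Replay steps do not increase $R$. By (3) and $L\ge c^2$, a task-2 step increases it by at most $(n+2)h^2L$. As long as $R\le c^2$, this increase is at most $2(n+2)/K^2$. By induction,

$$R\le2(n+2)/K=O(1/T)=o(\varepsilon).$$

Hence $L=(1+o(1))c^2$ during the alternation, and $L\le\varepsilon$ afterwards.

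Each task-2 step now adds at most $(1+o(1))s/K^2$ to $F$. Each replay step multiplies $F$ by $1-1/(n+2)$. Therefore

$$\Phi\le(1+o(1))\frac{(n+2)s}{K^2}=(4+o(1))\frac\rho{T^2},\qquad A\le(T+O(1))\Phi\le(4+o(1))\frac\rho T .$$

### 3.5 Linear rules with replay

**Lower bound.** Let $\mathcal V_m$ be the space of deterministic linear combinations of $g_0,\dots,g_{m-1}$. Every $u\in\mathcal V_m$ has mean $\mu(u)w_0$ for some scalar $\mu(u)$. Let $\Gamma_m$ be the least constant such that

$$\mu(u)^2\le\Gamma_m\|I_1u\|^2\qquad\text{for all }u\in\mathcal V_m .$$

It compares progress on task 2 with damage to task 1. We have $\Gamma_0=0$. Since $w_m-w_0\in\mathcal V_m$, we also have $(1-c_m)^2\le\Gamma_mF_m$.

An element of $\mathcal V_{m+1}$ has the form $u'=u+\alpha g_m$ with $u\in\mathcal V_m$. Put $X=\|I_1u+\alpha I_1I_vw_m\|$. Then $\|I_1u'\|^2=X^2+\alpha^2\|I_1\xi_m\|^2$. We bound $\|I_1u\|$ by the triangle inequality.

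- On a replay step, $|\mu(u')|\le\sqrt\Gamma\,(X+|\alpha|\sqrt F)$ and $\|I_1\xi_m\|^2=(n+1)F$.
- On a task-2 step, $|\mu(u')|\le\sqrt\Gamma X+|\alpha|(\sqrt{\Gamma G}+|c|)$ and $\|I_1\xi_m\|^2\ge sL$.

The Cauchy–Schwarz inequality gives, respectively,

$$\Gamma'\le\Big(1+\frac1{n+1}\Big)\Gamma,\qquad \Gamma'\le\Gamma+\frac{(\sqrt{\Gamma G}+|c|)^2}{sL}\le\Gamma+\frac{2\Gamma G}{sL}+\frac2s .$$

If $L=0$, a task-2 step has zero gradient, and we read $G/L$ as zero. In both cases, $H=\Gamma+2/\rho$ satisfies

$$H'\le H\exp\Big(\frac1n+\frac{2G}{sL}\Big). \tag{14}$$

Call a time *late* if $c_m\le1/2$. We always have $G/L\le1$, and at times that are not late we have $G/L\le4F$. Every $m\ge M$ is late, so the first $n$ late times occur before $M+n$. At each of them, (14) gives

$$H_m\le\frac2\rho\exp\Big(T+1+\frac2\rho+\frac8\rho\min\{(T+1)\Phi,\,A\}\Big).$$

If the minimum exceeds 1, both $\Phi$ and $A$ are far larger than $e^{-T}$. Otherwise $F_m\ge1/(4H_m)\ge C_\rho e^{-T}$ at these $n$ times, where $C_\rho>0$ depends only on $\rho$. In either case, $\Phi$ and $A$ are at least $C_\rho e^{-T}$.

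**Construction.** The rule has three stages.

1. Stay at $w_0$ for $M_1=\lceil(n+1)/\varepsilon\rceil=o(M)$ task-2 steps, and let $u$ be minus their mean gradient. Then $\|I_1u\|^2\le\|w_0+u\|^2\le\varepsilon$.
2. Until step $M$, keep the student at $w_0+\lambda u$ with $\lambda=e^{-T/2}$, and replay. Since $I_1w_0=0$, the gradient is $g=\lambda xx^{\mathsf T}u$. Update $u\leftarrow u-g/[\lambda(n+2)]$. Each update multiplies $\|I_1u\|^2$ by $1-1/(n+2)$ and leaves the other coordinates fixed.
3. Set $w_M=w_0+u$, and continue with fastest replay steps.

This is a linear rule, and $L_m\le\|w_m\|^2\le\varepsilon$ for $m\ge M$. Within stages 2 and 3, $F$ decays geometrically from at most $e^{-T}$ and $[1-1/(n+2)]^{M-M_1}$, respectively. Hence $\Phi$ and $A$ are at most $e^{-(1-o(1))T}$.

### 3.6 Adaptive step sizes

Finally, consider any update $w_{m+1}=w_m+\alpha_mx_m$. The task may be chosen using the past. The scalar $\alpha_m$ may depend on the past, on $x_m$, and even on the teachers. Redefine $c_m=\mathbb E\,w_0^{\mathsf T}w_m$, so that $c_m^2\le L_m$ still holds. Assume $s>2$ and $\Phi<\infty$.

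Put $z=I_1x$ and $\beta=\alpha|z|+z^{\mathsf T}w/|z|$. Completing the square gives

$$|I_1w'|^2=|I_1w|^2-\frac{(z^{\mathsf T}w)^2}{|z|^2}+\beta^2 .$$

Given the past, $z$ is isotropic in at least $s$ dimensions. Thus $F'\ge(1-1/s)F+\mathbb E\beta^2$.

The variable $w_0^{\mathsf T}x$ vanishes on a replay step. On a task-2 step, it is a standard Gaussian independent of $z$ and of the past, and $\mathbb E|z|^{-2}=1/(s-2)$. Therefore

$$|c'-c|=\Big|\mathbb E\Big[\beta\,\frac{w_0^{\mathsf T}x}{|z|}\Big]\Big|\le\sqrt{\frac{\mathbb E\beta^2}{s-2}} .$$

It follows that $F'\ge(1-1/s)F+(s-2)(c'-c)^2$. Summing over $m<M$ and applying the Cauchy–Schwarz inequality, we obtain

$$\Phi\ge\frac{s(s-2)(1-\sqrt\varepsilon)^2}{M(M+s)} . \tag{15}$$

## 4. Results

### 4.1 Delay caused by forbidding overshoot

Inequality (9) determines the minimum number of examples for arbitrary teachers, any dimension, and any permitted height $\delta\ge\kappa$ with $\delta>0$. Combining it with (10) answers our main question.

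**Result 1.** *Fix $r$ and $\kappa>0$. Let $M^*$ be the least number of examples with which a linear rule without replay reaches accuracy $\varepsilon$ and never overshoots. Then*

$$\lim_{\varepsilon\to0}\lim_{N\to\infty}\Big[\frac{M^*}n-\ln\frac1\varepsilon\Big]=D(k)=\begin{cases}\dfrac{2\ln(2-2k)-1+2k}{k}+\ln\dfrac k{1-k},&0<k<\tfrac12,\\[2mm]0,&k\ge\tfrac12.\end{cases}$$

The term $\ln(1/\varepsilon)$ is the optimal time when overshoot is allowed, so $D$ is the delay caused by forbidding it.

The threshold $k=1/2$ is the boundary $C_2=2C_1$ that Ref. [4] found for one particular learning rate, namely the fastest step. Result 1 shows that this boundary holds for the whole class. Below it, no linear rule without replay avoids overshoot without delay.

Expanding $D$ at its two ends gives

$$D\big(\tfrac12-t\big)=\tfrac{16}3t^3+O(t^4)\quad(t\downarrow0),\qquad D(k)\sim\frac{2\ln2-1}k\quad(k\to0).$$

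The transition is thus of third order. For teachers of equal norm and weight space similarity $q$, the constant $C_1$ of Ref. [4] is proportional to $1-q$. The delay then diverges as $1/(1-q)$. Similar teachers reduce the forgetting value, but they make it slower to reach that value without passing it.

### 4.2 Smallest overshoot for compatible teachers

For compatible teachers, the following is proved in Sections 3.2–3.5.

**Result 2.** *Let $\kappa=0$, and take the limit of Section 2.3. Among rules that learn task 2 in time $T$, the infima of the height and of the area are as follows. The first three rows hold up to a factor $1+o(1)$.*

| Class of rules | Height $\Phi$ | Area $A$ |
|---|---|---|
| SGD, any schedule | $\rho/(2eT)$ | $\rho/\ln T$ |
| Any linear rule without replay | $\rho/(6T)$ | $\rho/T$ |
| SGD with replay, any schedule | $4\rho/T^2$ | $4\rho/T$ |
| Any linear rule with replay | $e^{-(1+o(1))T}$ | $e^{-(1+o(1))T}$ |

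The two columns are optimized separately. Without replay, memory improves the height only by the factor $e/3\approx0.906$. Replay without memory improves the exponent. Only the combination changes a power law into an exponential.

The area behaves differently. For a constant stable step size, summing (3) gives

$$A=\frac{\rho}{2(1-h)\,[2-(n+2)h]}>\frac\rho4 .$$

Lowering the learning rate therefore flattens the overshoot but cannot remove its area. A schedule can do so, but reaching a small area $A$ takes time $\exp[(1+o(1))\rho/A]$. Accumulating gradients reduces this time to about $\rho/A$.

The gain from combining replay with memory cannot be reproduced by choosing step sizes more cleverly, as (15) shows.

**Result 3.** *Let $\kappa=0$, and take the same limit. Every rule that moves along the current input and learns task 2 in time $T$ has $\Phi\ge(1-o(1))\rho^2/T^2$. This holds with adaptive replay, and with step sizes that depend on the data and on the teachers.*

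## 5. Discussion

### 5.1 Form of the optimal rules

The SGD schedule of smallest height is constant for the first half of the time and then rises. The learning rate can grow because the gradient noise is proportional to the remaining error on task 2. With replay, an optimal schedule alternates the two tasks in equal numbers.

The rule attaining (9) needs to store only $J_0$ in addition to the current weight. With $\beta_m=1-p_m/p_{m+1}$, its definition gives, for $m\ge1$,

$$J_{m+1}-J_0=y_{m+1}\Big[\Big(\frac{1-\beta_m}{y_m}+\beta_m\Big)(J_m-J_0)-\beta_mg_m\Big].$$

This is SGD with a time-dependent $L^2$ penalty toward the old weight. When $\kappa=0$ and the constraint is active, $y_m^2$ is proportional to $p_m$. The coefficient of $J_m-J_0$ then equals

$$1+\frac{(y_{m+1}-y_m)(y_m+y_{m+1}-1)}{y_{m+1}} .$$

The penalty therefore changes sign halfway to the target. It first pulls the student toward the old weight and then pushes it away.

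The exponential rule of Section 3.5 uses replay to clean a proposed update before applying it. Evaluating gradients at an interpolation between two stored weights also appears in schedule-free optimization [14].

### 5.2 Scope of the bounds

The bounds concern errors averaged over training examples, measured at the weight where gradients are computed. A learner can escape them by training a separate copy of the network, or by storing examples and solving for the teacher. It can also escape them by using the old input space explicitly, as orthogonal projection methods do [15].

We assumed noiseless labels, isotropic inputs within each task, and fresh replay examples. The exponential rule relies on exact labels, because it amplifies very small gradients. We have not determined the limits under label noise, finite replay buffers, or general covariances.

## 6. Conclusions

We determined how much time a linear student must spend to keep the first task's error low while learning a second task. Without replay, forbidding overshoot causes an explicit delay, which begins at $C_2=2C_1$ and diverges as the teachers become identical. For compatible teachers, we obtained sharp laws for the height and the area of the overshoot in four classes of rules. Learning-rate schedules, memory, and replay each leave an overshoot that decays at most polynomially in time, whereas replay combined with memory makes it decay exponentially.
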